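\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Csep}{C_{\mathrm{sep}}}

\title{Separation-Based Online Convex Optimization via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{M25} showed that $\Ot(1)$ separation oracle calls per round suffice for $\Ot(\sqrt{dT}+\kappa d)$ regret in Online Convex Optimization (OCO) over a $d$-dimensional set of asphericity $\kappa$. We give a short, self-contained proof of this guarantee. Our algorithm maintains the solution of an unconstrained ridge regression problem and finds a feasible point by bisection toward that solution. The iterates need no barrier or Mahalanobis projection, and the gradients need no normalization. The analysis consists of a loop invariant for bisection, the Cauchy--Schwarz inequality, and a telescoping determinant. It gives the original regret bound with smaller constants, using $\lceil\log_2T\rceil$ oracle calls and one rank-one update in every round. We also show that bisection can be dropped when only the total cost matters, in which case $2T$ oracle calls suffice.
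\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

In constrained online learning, staying feasible can cost more than learning. Online Gradient Descent \citep{Z03} has $O(\sqrt T)$ regret after $T$ rounds, but each round may involve a Euclidean projection onto the feasible set $\K\subset\reals^d$. Projection-free algorithms access $\K$ through cheaper operations. With linear optimization, \citet{HK12} obtain $O(T^{3/4})$ regret. With a separation oracle, \citet{M22} and \citet{GK22} obtain $O(\kappa\sqrt T)$ regret, where $\kappa=R/r$ and $\K$ lies between concentric balls of radii $r$ and $R$.

The main theorem of \citet[Theorem~4.1]{M25} removes $\kappa$ from the leading term. For $G$-Lipschitz losses, it gives an algorithm whose linearized regret is at most
\begin{equation}
\label{eq:original}
5GR\sqrt{2T\Lambda}+66\,\kappa GR\Lambda,
\qquad\text{where}\quad \Lambda:=d\log(1+T/d).
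\end{equation}
The algorithm calls the oracle $\Ot(1)$ times per round and has total cost $\Ot(\Csep T+d^2T+d^\omega\sqrt T)$. Here $\Csep$ is the cost of an oracle call and $\omega$ is the matrix multiplication exponent. The proof reduces OCO over $\K$ to exp-concave optimization over a ball. Most of its length goes into keeping Newton iterates inside that ball cheaply, by means of a self-concordant barrier, Taylor approximations of inverse Hessians, and a stability analysis.

\paragraph{Contributions.}
We show that the iterates do not have to be confined at all. In each round, we add to a least-squares objective one square that is anchored next to the \emph{played point}. The analysis then needs only the \emph{sign} of one inner product involving the iterate, and no bound on its size. Adding a fixed multiple of a separating normal to the subgradient ensures the right sign.

The result is Theorem~\ref{thm:main}, whose complete proof takes about a page (Appendices~\ref{app:bisect}--\ref{app:oco}). It implies \eqref{eq:original}, the per-round oracle bound, and the cost bound, under the same assumptions and for all $d$, $T$, and $\kappa$. The original theorem is phrased for a particular algorithm, built on \texttt{Barrier-ONS}. We establish its guarantee with a simpler algorithm and do not reanalyze \texttt{Barrier-ONS}. Table~\ref{tab:compare} compares the bounds.

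\begin{table}[ht]
\centering
\caption{Guarantees for separation-based OCO, with $\Lambda=d\log(1+T/d)$.}
\label{tab:compare}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Regret$/(GR)$ & Oracle calls & Other cost, in total\\
\midrule
\citet{M25} & $5\sqrt{2T\Lambda}+66\kappa\Lambda$ & $O(\log(\kappa T))$ per round & $\Ot(d^2T+d^\omega\sqrt T)$\\
Theorem~\ref{thm:main} & $4\sqrt{T\Lambda}+8\kappa\Lambda$ & $\lceil\log_2T\rceil$ per round & $O(d^2T+dT\log T)$\\
Theorem~\ref{thm:cuts} & $4\sqrt{T\Lambda}+24\kappa\Lambda$ & $2T$ in total & $O(d^2T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related works.}
The Online Newton Step (ONS) of \citet{HAK07} relies on Mahalanobis projections. \texttt{Barrier-ONS}, which goes back to \citet{MG23}, replaces them with a barrier, and LightONS \citep{WZZ26} makes them rare. The closest work to ours is Normalized ONS \citep{BZZ26}, which plays the Euclidean projection of an unconstrained iterate. Its authors observe that, after the gradient correction of \citet{C20}, moving from the played point to the iterate adds the same nonnegative amount to every comparator's linearized regret. They rescale the gradient to keep this amount bounded. We use the same nonnegativity, and show that for a suitable objective it suffices by itself.

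The shortest proof of a bound like \eqref{eq:original} that we can assemble from the literature inserts Normalized ONS into the reduction of \citet{M25}. (\citet{BZZ26} do not state this application.) That route already avoids the $d^\omega$ term. It has four components:
\begin{enumerate}
\item an error analysis for approximating the gauge distance and its subgradients;
\item a surrogate gradient defined by a sign test, with a case analysis comparing the two regrets;
\item a normalization lemma that bounds the linearized regret at the unconstrained iterate;
\item the ONS potential argument.
\end{enumerate}
In our proof, the first becomes a loop invariant, with no gauge function or polar set. The second becomes two one-line inequalities. The third is absent, and the fourth is replaced by an equally short argument for least squares.

Several ideas are borrowed. Keeping the iterate separate from the played point follows \citet{CO18}, and finding the latter by radial bisection follows \citet{M22}. Using a second-order regret bound, together with the monotonicity of $x\mapsto2x-x^2$, to move $\kappa$ into a lower-order term is the idea of \citet{M25}. A constraint penalty of fixed weight appears in the Minkowski regularization of \citet{LBGH23}. Our objective is an unconstrained form of Follow the Approximate Leader \citep{HAK07}. Lemma~\ref{lem:ls}, which we prove directly, is a one-sided form of the ridge regression identity \citep{AW01,ZK13}. A sign condition plays a similar role for the second-order perceptron \citep{CCG05}.

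\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting and describes the bisection. Section~\ref{sec:ls} gives the least-squares inequality, and Section~\ref{sec:oco} combines the two into the main theorem. Section~\ref{sec:stoch} treats stochastic and offline optimization, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\B(\rho)$ for the closed ball of radius $\rho$ about the origin, and $\|x\|_A^2=x^\top Ax$. Costs count operations on real numbers.

In round $t=1,\dots,T$, the learner plays $w_t\in\K$. An adversary, who may see $w_t$, picks a convex loss $f_t:\K\to\reals$ and reveals some $g_t\in\partial f_t(w_t)$. We bound the \emph{linearized regret} $\sum_t\inner{g_t}{w_t-w}$ for all $w\in\K$. By convexity, it dominates the regret $\sum_t(f_t(w_t)-f_t(w))$.

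\begin{assumption}
\label{ass:set}
The set $\K\subset\reals^d$ is closed and convex, and $\B(r)\subseteq\K\subseteq\B(R)$ for known $r,R>0$.
\end{assumption}

\begin{assumption}
\label{ass:grad}
Every observed vector satisfies $\|g_t\|\le G$, for a known $G>0$.
\end{assumption}

\begin{definition}[Separation oracle]
On a query $y\in\reals^d$, the oracle either reports that $y\in\K$, or returns a normal $v$ with $\inner{v}{y-x}>0$ for all $x\in\K$. Such a $v$ is nonzero, so we take $\|v\|=1$.
\end{definition}

Throughout, $\kappa=R/r\ge1$ and $\Lambda=d\log(1+T/d)$. Since $(1+T/d)^d\ge1+T\ge2$, we have $1\le2\Lambda$.

\subsection{Bisection with a Separation Oracle}

Algorithm~\ref{alg:bisect} searches the segment from the origin to an arbitrary point $u$. It returns both ends of its final interval: a feasible point $w$ to be played, and a point $z$ that we call the \emph{anchor}.

\begin{algorithm}[ht]
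\caption{$\texttt{Bisect}(u)$: a feasible point, an anchor, and a normal.}
\label{alg:bisect}
\begin{algorithmic}[1]
\State Set $w\gets0$.
\State Set $(z,v)\gets(u,0)$ if $\|u\|\le R$, and $(z,v)\gets(Ru/\|u\|,\,u/\|u\|)$ otherwise.
\For{$i=1,\dots,\lceil\log_2T\rceil$}
\State Query the oracle at $y=(w+z)/2$.
\State If $y\in\K$, set $w\gets y$. Otherwise, set $z\gets y$ and let $v$ be the returned normal.
\EndFor
\State \textbf{return} $(w,z,v)$.
\end{algorithmic}
\end{algorithm}

The next lemma contains all the geometry needed for the main theorem (see Appendix~\ref{app:bisect} for the proof).

\begin{lemma}[Bisection]
\label{lem:bisect}
Under Assumption~\ref{ass:set}, for every $u\in\reals^d$, Algorithm~\ref{alg:bisect} returns $w\in\K$, $z\in\B(R)$, and $v\in\B(1)$ such that
\[
\text{\rm(a)}\ \ \|w-z\|\le R/T,\qquad
\text{\rm(b)}\ \ \inner{v}{z-x}\ge0\ \text{ for all }x\in\K,\qquad
\text{\rm(c)}\ \ \kappa\inner{v}{u-z}\ge\|u-z\|.
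\]
\end{lemma}

\section{Anchored Least Squares without Constraints}
\label{sec:ls}

\subsection{Algorithm Description}

Given slopes $h_1,h_2,\dots$ and anchors $z_1,z_2,\dots$ in $\reals^d$, define
\begin{equation}
\label{eq:Phi}
\Phi_t(x):=\frac{\|x\|^2}{R^2}+\sum_{s<t}\bigl(1+\inner{h_s}{x-z_s}\bigr)^2,
\qquad u_t:=\operatorname*{arg\,min}_{x\in\reals^d}\Phi_t(x).
\end{equation}
The function $\Phi_t$ is quadratic with Hessian $2A_t$, where $A_t:=R^{-2}I+\sum_{s<t}h_sh_s^\top$.

\paragraph{Computational cost.}
We have $u_1=0$ and $A_1^{-1}=R^2I$. One Newton step from $u_t$ minimizes the quadratic $\Phi_{t+1}$ exactly. Using $\nabla\Phi_t(u_t)=0$ and the Sherman--Morrison formula, we get
\begin{equation}
\label{eq:update}
A_{t+1}^{-1}=A_t^{-1}-\frac{A_t^{-1}h_th_t^\top A_t^{-1}}{1+h_t^\top A_t^{-1}h_t},
\qquad
u_{t+1}=u_t-\bigl(1+\inner{h_t}{u_t-z_t}\bigr)A_{t+1}^{-1}h_t.
\end{equation}
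This is ordinary recursive least squares, and each update costs $O(d^2)$.

\subsection{Regret Guarantee}

The $t$th square in \eqref{eq:Phi} equals $1$ at its anchor. If it is at least $1$ at $u_t$, then adding it raises the minimum of the objective by at least $1-\log(\det A_{t+1}/\det A_t)$. Summing over $t$ gives a regret bound for the anchors (see Appendix~\ref{app:ls} for the proof).

\begin{lemma}[Least squares]
\label{lem:ls}
Suppose that $\|h_t\|\le1/R$ and $\inner{h_t}{u_t-z_t}\ge0$ for $t=1,\dots,N$. Then, for every $w\in\reals^d$, the numbers $b_t:=\inner{h_t}{z_t-w}$ satisfy
\[
\sum_{t=1}^N(2b_t-b_t^2)\le\frac{\|w\|^2}{R^2}+d\log(1+N/d).
\]
\end{lemma}

The lemma holds for arbitrary sequences, so $(h_t,z_t)$ may be chosen after seeing $u_t$. For $z_t=u_t$, it is the usual ONS inequality. That inequality loses its force when $b_t$ is large, because $2b_t-b_t^2$ then turns negative. This is why earlier methods confine the iterate or rescale the gradient. In Lemma~\ref{lem:ls}, $b_t$ involves only the anchor, which bisection already places in $\B(R)$.

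\section{Projection-Free OCO via Least Squares}
\label{sec:oco}

\subsection{Overview of the Algorithm}

Algorithm~\ref{alg:main} runs \eqref{eq:update} with the anchors from bisection and slopes proportional to $g_t+\kappa Gv_t$. By Lemma~\ref{lem:bisect}(c), the added term $\kappa Gv_t$ outweighs $g_t$ in the direction $u_t-z_t$, which gives the sign condition of Lemma~\ref{lem:ls}. By Lemma~\ref{lem:bisect}(b), it can only increase the anchor's linearized regret against a feasible comparator, so it may be discarded afterwards.

\begin{algorithm}[ht]
\caption{OCO by bisection and least squares.}
\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$ and a parameter $\eta>0$.
\State Set $u_1\gets0$ and $A_1^{-1}\gets R^2I$.
\For{$t=1,\dots,T$}
\State Set $(w_t,z_t,v_t)\gets\texttt{Bisect}(u_t)$.
\State Play $w_t$ and observe $g_t$.
\State Set $h_t\gets\eta\,(g_t+\kappa Gv_t)$, and compute $A_{t+1}^{-1}$ and $u_{t+1}$ by \eqref{eq:update}.
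\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of the Algorithm}

We first state the bound before tuning. The asphericity restricts the range of $\eta$ but does not appear in the inequality. Both results of this subsection are proved in Appendix~\ref{app:oco}.

\begin{proposition}
\label{prop:second}
Let Assumptions~\ref{ass:set} and~\ref{ass:grad} hold, and run Algorithm~\ref{alg:main} with $0<\eta\le1/(4\kappa GR)$. For every $w\in\K$, the numbers $a_t:=\inner{g_t}{z_t-w}$ satisfy
\[
\sum_{t=1}^Ta_t\le\frac\eta2\sum_{t=1}^Ta_t^2+\frac{3\Lambda}{2\eta}.
\]
\end{proposition}

\begin{theorem}[Main guarantee]
\label{thm:main}
Let $T\ge1$ and let Assumptions~\ref{ass:set} and~\ref{ass:grad} hold. With $1/\eta=GR\,(4\kappa+\sqrt{T/\Lambda})$, Algorithm~\ref{alg:main} plays points $w_t\in\K$ such that
\[
\forall w\in\K,\qquad
\sum_{t=1}^T\inner{g_t}{w_t-w}\le4GR\sqrt{dT\log(1+T/d)}+8GR\kappa d\log(1+T/d).
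\]
Every round takes $\lceil\log_2T\rceil$ oracle calls and $O(d^2+d\log T)$ other operations. In particular, the total cost is $\Ot(\Csep T+d^2T)$.
\end{theorem}

\subsection{Additional Result: Dropping the Bisection}

If oracle calls are counted only in total, Lemma~\ref{lem:ls} is enough on its own. We treat each separating normal as one more slope. This is a second-order analogue of the infeasible projections of \citet{GK22}; unprojected variable-metric steps on cuts are also used by \citet{Cai26} for online inverse optimization.

Write $u$ for the current least-squares iterate. A \emph{step with slope $h$} is the update \eqref{eq:update} with anchor $z=u$. In round $t$:
\begin{enumerate}
\item While the oracle rejects $u$ with a normal $v$, take a \emph{cut step} with slope $v/(R+\inner vu)$.
\item Play $w_t=u$, observe $g_t$, and take a \emph{gradient step} with slope $\eta g_t$.
\end{enumerate}
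Applied at $w=0$, Lemma~\ref{lem:ls} bounds the number of cuts. Applied at the comparator, it bounds the regret (see Appendix~\ref{app:cuts}).

\begin{theorem}
\label{thm:cuts}
Let Assumptions~\ref{ass:set} and~\ref{ass:grad} hold. If $T\le8\kappa\Lambda$, always play the origin. Otherwise, run the procedure above with $1/\eta=GR\,(12\kappa+\sqrt{T/\Lambda})$. The linearized regret is at most $4GR\sqrt{T\Lambda}+24\kappa GR\Lambda$, and the whole run takes at most $2T$ oracle calls and $O(d^2T)$ other operations.
\end{theorem}

\section{Application to Stochastic and Offline Optimization}
\label{sec:stoch}

Proposition~\ref{prop:second} retains the second-order term that \citet[Section~5]{M25} uses to obtain a variance-dependent rate. His argument therefore carries over (see Appendix~\ref{app:stoch}).

\begin{theorem}
\label{thm:stoch}
Let Assumption~\ref{ass:set} hold, and let $f:\K\to\reals$ be convex with a minimizer $w^\star$. Suppose that, for all $t$, $\|g_t\|\le G$ almost surely, $\bar g_t:=\E[g_t\mid g_1,\dots,g_{t-1}]\in\partial f(w_t)$, and $\E\|g_t-\bar g_t\|^2\le\sigma^2$. Then Algorithm~\ref{alg:main} with $1/\eta=R\,(4\kappa G+\sigma\sqrt{T/\Lambda})$ satisfies
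\[
\E f\Bigl(\frac1T\sum_{t=1}^Tw_t\Bigr)-f(w^\star)\le5R\sigma\sqrt{\frac\Lambda T}+\frac{12\kappa GR\Lambda}{T}.
\]
\end{theorem}

For exact subgradients, $\sigma=0$ and the rate is $\Ot(GR\kappa d/T)$. Note that $G$ here bounds the observed vectors $g_t$. The stochastic assumption in \citet{M25} bounds only $\bar g_t$, although the proof there also uses a bound on $g_t$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The $\Ot(\sqrt{dT}+\kappa d)$ regret bound follows from bisection and recursive least squares, once each square is anchored next to the played point. The method still stores a $d\times d$ matrix, so it does not settle the question of \citet{M25} of whether this can be avoided. It would also be interesting to know whether an equally elementary method can make the dependence on $\kappa$ logarithmic at the same cost per round.

\appendix

\section{Organization of the Appendix}

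Appendices~\ref{app:bisect}--\ref{app:oco} contain the entire proof of the main theorem. Appendices~\ref{app:cuts} and~\ref{app:stoch} prove the two additional results, on which the main theorem does not depend.

\section{Bisection (Proof of Lemma~\ref{lem:bisect})}
\label{app:bisect}

\begin{proof}
The following statements hold at initialization, because $0\in\K\subseteq\B(R)$, and each iteration preserves them:
\begin{itemize}
\item $w\in\K$, and both $w$ and $z$ lie on the segment $[0,u]\cap\B(R)$;
\item either $(z,v)=(u,0)$, or $v$ is a unit vector with $\inner{v}{z-x}\ge0$ for all $x\in\K$.
\end{itemize}
This gives the three memberships and (b). The distance $\|w-z\|$ starts at no more than $R$ and is halved $\lceil\log_2T\rceil$ times, which gives (a).

Claim (c) is trivial if $z=u$. Otherwise $\|v\|=1$, and (b) with $x=rv$ yields $\kappa\inner vz\ge\kappa r=R\ge\|z\|$. In particular $z\ne0$, so $u-z=cz$ for some $c\ge0$. Multiplying by $c$ gives (c).
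\end{proof}

\section{Least-Squares Analysis (Proof of Lemma~\ref{lem:ls})}
\label{app:ls}

\begin{proof}
Let $m_t:=\Phi_t(u_t)$ and $q_t:=h_t^\top A_t^{-1}h_t$. Since $\Phi_t(x)=m_t+\|x-u_t\|_{A_t}^2$ for all $x$, we have
\[
m_{t+1}-m_t=\bigl(1+\inner{h_t}{u_{t+1}-z_t}\bigr)^2+\|u_t-u_{t+1}\|_{A_t}^2.
\]
The sign condition and the Cauchy--Schwarz inequality now give
\begin{align*}
1\le1+\inner{h_t}{u_t-z_t}
&\le\bigl(1+\inner{h_t}{u_{t+1}-z_t}\bigr)+\sqrt{q_t}\,\|u_t-u_{t+1}\|_{A_t}\\
&\le\sqrt{1+q_t}\,\sqrt{m_{t+1}-m_t}.
\end{align*}
Using $1/y\ge1-\log y$ for $y>0$, and $\det A_{t+1}=(1+q_t)\det A_t$, we obtain
\[
m_{t+1}-m_t\ge\frac1{1+q_t}\ge1-\log\frac{\det A_{t+1}}{\det A_t}.
\]
Summing over $t$, with $m_1=0$ and $A_1=R^{-2}I$, yields
\[
\frac{\|w\|^2}{R^2}+\sum_{t=1}^N(1-b_t)^2=\Phi_{N+1}(w)\ge m_{N+1}\ge N-\log\det(R^2A_{N+1}).
\]
The matrix $R^2A_{N+1}$ has trace at most $d+N$, so its determinant is at most $(1+N/d)^d$ by the AM--GM inequality. Expanding the squares finishes the proof.
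\end{proof}

\section{OCO Analysis: Proof of Theorem~\ref{thm:main}}
\label{app:oco}

\subsection{Regret before Tuning (Proof of Proposition~\ref{prop:second})}

\begin{proof}
We have $\|h_t\|\le2\eta\kappa G\le1/(2R)$. By Lemma~\ref{lem:bisect}(c),
\[
\inner{h_t}{u_t-z_t}\ge\eta G\bigl(\kappa\inner{v_t}{u_t-z_t}-\|u_t-z_t\|\bigr)\ge0,
\]
so Lemma~\ref{lem:ls} applies. Fix $w\in\K$. By Lemma~\ref{lem:bisect}(b) and $\|z_t-w\|\le2R$,
\[
\eta a_t\le\eta a_t+\eta\kappa G\inner{v_t}{z_t-w}=\inner{h_t}{z_t-w}=b_t\le1.
\]
The function $x\mapsto2x-x^2$ is increasing on $(-\infty,1]$, so
\[
\sum_{t=1}^T(2\eta a_t-\eta^2a_t^2)\le\sum_{t=1}^T(2b_t-b_t^2)\le1+\Lambda\le3\Lambda.
\]
Dividing by $2\eta$ gives the claim.
\end{proof}

\subsection{Main Regret Bound (Proof of Theorem~\ref{thm:main})}

\begin{proof}
By Lemma~\ref{lem:bisect}, $w_t\in\K$, $|a_t|\le2GR$, and $\inner{g_t}{w_t-w}\le a_t+GR/T$. The chosen $\eta$ satisfies both $\eta\le1/(4\kappa GR)$ and $\eta GR\le\sqrt{\Lambda/T}$. Proposition~\ref{prop:second} and $1\le2\kappa\Lambda$ therefore give
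\begin{align*}
\sum_{t=1}^T\inner{g_t}{w_t-w}
&\le GR+2\eta G^2R^2T+\frac{3\Lambda}{2\eta}\\
&\le GR\Bigl(2\kappa\Lambda+2\sqrt{T\Lambda}+6\kappa\Lambda+\tfrac32\sqrt{T\Lambda}\Bigr)
\le4GR\sqrt{T\Lambda}+8\kappa GR\Lambda.
\end{align*}
A round consists of $\lceil\log_2T\rceil$ bisection steps, each costing one oracle call and $O(d)$ operations, and one update \eqref{eq:update}, costing $O(d^2)$.
\end{proof}

\section{OCO without Bisection (Proof of Theorem~\ref{thm:cuts})}
\label{app:cuts}

\begin{proof}
If $T\le8\kappa\Lambda$, the origin has linearized regret at most $GRT\le8\kappa GR\Lambda$. Assume from now on that $T>8\kappa\Lambda$.

In a cut step, $\inner vu>\inner v{rv}=r$, so the slope has norm at most $1/R$. The same bound holds in a gradient step, since $\eta GR\le1/(12\kappa)$. The sign condition holds with equality because $z=u$. Thus Lemma~\ref{lem:ls} applies to every finite initial sequence of steps. For $N\le2T$ steps, its logarithmic term is at most $d\log(1+2T/d)\le2\Lambda$. For any $w\in\K$, a cut step has
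\begin{equation}
\label{eq:cut}
b=\frac{\inner v{u-w}}{R+\inner vu}\in[0,1],\qquad\text{and hence}\qquad 2b-b^2\ge b\ge0.
\end{equation}

\emph{Number of steps.} Take $w=0$. A cut step has $2b-b^2\ge b\ge r/(R+r)\ge1/(2\kappa)$. A gradient step is taken from a feasible point, so it has $|b|\le\eta GR\le1/(12\kappa)$ and $2b-b^2\ge-3|b|\ge-1/(4\kappa)$. Suppose that a $T$th cut step occurs. At most $T$ gradient steps precede it, and Lemma~\ref{lem:ls}, applied up to and including this cut, gives
\[
\frac T{2\kappa}-\frac T{4\kappa}\le2\Lambda.
\]
This contradicts $T>8\kappa\Lambda$. Hence all $T$ rounds finish within $2T$ steps, and each step costs one oracle call and $O(d^2)$ operations.

\emph{Regret.} Take any $w\in\K$ and apply Lemma~\ref{lem:ls} to the whole run. By \eqref{eq:cut}, the cut steps may be dropped from the sum. With $a_t=\inner{g_t}{w_t-w}$, this leaves $\sum_t(2\eta a_t-\eta^2a_t^2)\le1+2\Lambda\le4\Lambda$. Since $|a_t|\le2GR$,
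\[
\sum_{t=1}^Ta_t\le2\eta G^2R^2T+\frac{2\Lambda}\eta\le4GR\sqrt{T\Lambda}+24\kappa GR\Lambda.\qedhere
\]
\end{proof}

\section{Stochastic Optimization (Proof of Theorem~\ref{thm:stoch})}
\label{app:stoch}

\begin{proof}
Let $a_t=\inner{g_t}{z_t-w^\star}$, $\bar a_t=\inner{\bar g_t}{z_t-w^\star}$, and $S=\sum_t\E\bar a_t$. The anchor $z_t$ is determined by $g_1,\dots,g_{t-1}$, so $\E a_t=\E\bar a_t$ and $\E a_t^2\le\E\bar a_t^2+4R^2\sigma^2$. By convexity, $\|\bar g_t\|\le G$, and Lemma~\ref{lem:bisect}(a),
\begin{equation}
\label{eq:gap}
\bar a_t\ge f(w_t)-f(w^\star)-GR/T\ge-GR/T.
\end{equation}
Therefore $\bar a_t^2\le2GR|\bar a_t|\le2GR\,\bar a_t+4G^2R^2/T$. Taking expectations in Proposition~\ref{prop:second} and inserting the value of $\eta$ gives
\[
(1-\eta GR)\,S\le2\eta G^2R^2+2\eta R^2\sigma^2T+\frac{3\Lambda}{2\eta}
\le\tfrac72R\sigma\sqrt{T\Lambda}+7\kappa GR\Lambda.
\]
Since $\eta GR\le1/4$ and $1\le2\kappa\Lambda$, it follows that $S+GR\le5R\sigma\sqrt{T\Lambda}+12\kappa GR\Lambda$. By Jensen's inequality and \eqref{eq:gap}, the expected suboptimality of the average point is at most $(S+GR)/T$.
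\end{proof}

\end{document}
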